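# How to Stop the Binomial Transformation Early with Applications to Exact Inference for Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

The binomial transformation turns $N$ independent observations from an unknown distribution on $[0,1]$ into $N$ tosses of a coin whose success probability is the mean $\mu$. We ask how many of the observations actually have to be made if the tosses are to have exactly the right law under every distribution. When the tosses contain $S$ ones, at least $\max\{S,N-S\}$ observations must have been made. For every $N$ and every distribution with $0<\mu<1$ and variance $\sigma^2$, a simple rule saves on average the fraction $1-\sigma^2/(\mu(1-\mu))$ of the remaining observations.

Our main result is that in large samples the lower bound can be attained to the last observation. We construct rules that are exact for all distributions and never make more than $N$ observations. Under any fixed unimodal distribution they make precisely $\max\{S,N-S\}$ observations, except with a probability that vanishes faster than any power of $N$. More generally, we give an explicit inequality that is necessary for this behavior. A strict form of it is sufficient under a tail condition at the endpoints. Minimax strategies and exact tests built on the binomial transformation keep their risk and power functions when our rules are used.

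Keywords: exact, distribution-free, binomial transformation, curtailed sampling, Bernoulli factory.

JEL classification: C14, C12, C44.

## 1 Introduction

Suppose that observations are known to lie in $[0,1]$ and that only their mean matters. Replace each observation $y$ by 1 with probability $y$ and by 0 otherwise. The outcome is a sequence of coin tosses whose law depends only on the mean. Schlag (2007) calls this the *binomial transformation*. He shows that it carries minimax strategies and optimal tests from binary data over to all bounded data, and he uses it to find minimal sample sizes. The device goes back to Cucconi (1968) and Gupta and Hande (1992).

The transformation spends one observation on each toss. This is unavoidable when the data are binary. An interior observation, however, is partly discarded by the rounding. So can one stop sampling early and still deliver all $N$ tosses? We insist that their law remain exactly correct under every distribution, including those under which the unseen observations would look nothing like the ones seen.

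The answer is governed by a counting constraint. One observation can account for at most one 1 and at most one 0. If $S$ of the tosses are ones, then at least $\max\{S,N-S\}$ observations have been made. We show that for unimodal distributions and large $N$ this is the only constraint. The number of observations can be made equal to the number of tosses that show the more frequent outcome, so the rarer outcome comes for free. Uniformly distributed observations, for instance, yield about two exact tosses each.

Some restriction on the distribution is needed for this, and we determine it up to borderline cases. Among the symmetric beta distributions the dividing line is the arcsine distribution.

We give two rules. The first is easy to run and its sample size has an explicit law for every $N$. It saves about a third of the observations when the data are uniform. The second attains the lower bound. It is exact whenever it is defined, but our constants are crude and require very large $N$. Its role is to show what is possible.

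To place these results we recall what is known. Curtailed sampling stops once the remaining observations cannot change a given decision (see Bechhofer and Kulkarni, 1982). We reproduce the whole transformed sample, so one rule serves all decision problems. The literature on Bernoulli factories (Keane and O'Brien, 1994, Nacu and Peres, 2005, Mendo, 2019) studies how many tosses of one coin are needed to simulate a toss of another. Axelrod et al. (2020) enlarge samples while allowing an error in total variation. Mu et al. (2021) compare large fixed samples from two experiments. Closest to our question are Li and Liu (2026), who reproduce one experiment exactly by sampling sequentially from another, at a cost governed by ratios of Kullback–Leibler divergences.

Such ratios speak to the leading term of the expected sample size, and we use one for an impossibility result. Our main result identifies the realized sample size itself. It does so in a nonparametric model and with a hard limit of $N$ observations. In particular, for unimodal distributions it determines the minimal expected sample size up to an additive error that tends to zero. We know of no earlier result of this kind.

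Several ingredients are borrowed. Reaching an exact law by first realizing a lower approximation and then supplying the remainder is standard for Bernoulli factories (Nacu and Peres, 2005, Łatuszyński et al., 2011). We use the weights of Horvitz and Thompson (1952), and the products that Honda and Takemura (2010) and Waudby-Smith and Ramdas (2024) use to measure evidence against a mean. Bounding a coefficient of a polynomial through its values at positive arguments is an idea associated with Gurvits (2008).

Section 2 introduces the model, the lower bound and the first rule, with applications in Subsection 2.3. Section 3 states the main result. Subsections 3.1 and 3.2 establish its scope, and Subsections 3.3 to 3.5 prove it. Section 4 concludes.

## 2 Curtailing the Transformation

Let $Y,Y_1,Y_2,\ldots$ be independent draws from an unknown distribution $P$ on $[0,1]$ with mean $\mu$ and variance $\sigma^2$. The decision maker observes $Y_1,Y_2,\ldots$ one at a time and has an independent randomization device.

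A *curtailed transformation* of length $N$ consists of a randomized stopping time $T\le N$ and a count $S\in\{0,..,N\}$. The count is determined by $Y_1,..,Y_T$ and the device. We require

$$\Pr{}_P(S=k)=\binom Nk\mu^k(1-\mu)^{N-k}\quad\text{for all }k\text{ and all }P. \tag{1}$$

Arranging $S$ ones and $N-S$ zeros in random order then gives $N$ independent tosses with success probability $\mu$. The usual transformation satisfies (1) with $T=N$. Throughout let

$$M(k)=\max\{k,N-k\}.$$

### 2.1 A Lower Bound

**Proposition 1** *Every curtailed transformation satisfies $T\ge M(S)$ almost surely under every $P$.*

Thus at most half of the observations can be saved, however small the variance is.

**Proof.** Let $Q=sP+(1-s)\delta_0$, where $0<s<1$ and $\delta_0$ is the point mass at 0. The event $\{T=n,S=k\}$ depends only on $Y_1,..,Y_n$ and the device. Hence

$$s^n\Pr{}_P(T=n,S=k)\le\Pr{}_Q(S=k)\le\binom Nk s^k.$$

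Letting $s\to0$ shows that $\Pr_P(T=n,S=k)=0$ if $n<k$. Using $\delta_1$ instead gives the same conclusion if $n<N-k$. ■

### 2.2 An Explicit Rule

The following *stack rule* generates tosses one after the other. Call an outcome *leading* if it has so far occurred more often than the other, which is then *trailing*. The *oriented value* of an observation $y$ is $y$ if 1 is leading and $1-y$ if 0 is leading. The rule keeps a stack of oriented values whose height equals the lead. Each toss is generated as follows.

1. If the stack is empty, make an observation $y$. Toss 1 with probability $y$ and 0 otherwise. Then put the oriented value of $y$ on the stack.
2. If the stack is not empty, remove its top entry $x$. With probability $1-x$ toss the trailing outcome without making an observation. Call such a toss *free*.
3. If step 2 does not give a free toss, make an observation and let $x'$ be its oriented value. With probability $(x-x')^2/(x^2+x'^2)$ toss the trailing outcome. Otherwise toss the leading outcome and put $x$ and $x'$ on the stack in random order.

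Let $S$ be the number of ones and $T$ the number of observations after $N$ tosses.

**Proposition 2** *(i) Under every $P$ the stack rule generates independent tosses with success probability $\mu$.*

*(ii) If $0<\mu<1$ then, given the first $N$ tosses, $N-T$ is binomially distributed with $N-M(S)$ trials and success probability $1-\sigma^2/(\mu(1-\mu))$. In particular,*

$$ET=EM(S)+\frac{\sigma^2}{\mu(1-\mu)}\bigl(N-EM(S)\bigr). \tag{2}$$

So the stack rule attains the lower bound when $\sigma^2=0$, and for $N\ge2$ it saves observations whenever $P$ is not binary valued.

**Proof.** The cases $\mu\in\{0,1\}$ are immediate, so let $0<\mu<1$. Let $Q$ be the law of the oriented value and $\nu\in\{\mu,1-\mu\}$ its mean. Condition on the tosses so far and on which of them were free. We show by induction that the entries of the stack are then independent with law $xQ(dx)/\nu$.

Step 1 tosses 1 with probability $\mu$ and creates such an entry. If the stack is not empty, a free toss has probability

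$$\frac1\nu\int x(1-x)\,Q(dx)=\frac{\mu(1-\mu)-\sigma^2}{\nu}.$$

Step 3 is reached with $(x,x')$ distributed according to the measure $x^2Q(dx)Q(dx')/\nu$. This step treats $x$ and $x'$ symmetrically, so we may replace $x^2$ by

$$\frac{x^2+x'^2}{2}=\frac{(x-x')^2}{2}+xx'.$$

The first term corresponds to a trailing toss and has total mass $\sigma^2/\nu$. The second corresponds to a leading toss and has total mass $\nu$. Conditional on a leading toss, the two entries put on the stack are independent with law $xQ(dx)/\nu$. The lower entries are never used, so the induction is complete.

The leading outcome therefore has conditional probability $\nu$, which proves (i). A trailing toss is free with conditional probability $1-\sigma^2/(\mu(1-\mu))$, whatever the past and without affecting the law of later tosses. Exactly $N-M(S)$ of the first $N$ tosses are trailing, which proves (ii). ■

### 2.3 Estimation and Hypothesis Testing

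Let $f$ be a strategy for binary data from one sample or from several independent samples. Following Schlag (2007), write $f^b$ for the strategy that applies $f$ to the binomially transformed data. The next statement is immediate from (1).

**Corollary 1** *Apply $f$ to tosses generated by a separate curtailed transformation for each sample. Under every distribution the resulting choice has the same law as under $f^b$.*

The curtailed procedure thus has the risk function of $f^b$. It attains minimax risk whenever $f^b$ does, and a curtailed test has the size and power of $f^b$. The stack rule does not need to know $N$, so it can also feed a sequential test such as that of Cucconi (1968).

#### 2.3.1 An Example

Schlag (2007) finds that 57 observations per group suffice for an unbiased one-sided test with size 0.05 and type II error 0.15 when two means differ by at least 0.25. He also finds that 56 per group do not suffice. Table 1 shows what the same test costs under the stack rule in a group with mean $1/2$. The entries follow from (2) and $EM(S)=\frac{57}{2}\left(1+\binom{56}{28}2^{-56}\right)$.

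Table 1: Expected Number of Observations for 57 Tosses

| Distribution | Bernoulli | Arcsine | Uniform | Beta(2,2) | Beta(5,5) | Lower bound |
|---|---|---|---|---|---|---|
| $ET$ | 57 | 44.3 | 40.0 | 36.6 | 33.8 | 31.5 |

## 3 Attaining the Lower Bound

When $\sigma^2>0$, the stack rule exceeds the lower bound by an amount proportional to $N$. We now determine when this excess can be removed.

Let $\tau(\kappa)=\max\{\kappa,1-\kappa\}$. For $\kappa,m\in(0,1)$ and $y\in[0,1]$ define

$$\mathrm{kl}(\kappa,m)=\kappa\log\frac\kappa m+(1-\kappa)\log\frac{1-\kappa}{1-m},\qquad a_{\kappa,m}(y)=1+\frac{(\kappa-m)(y-m)}{\tau(\kappa)\,m(1-m)}.$$

The affine function $a_{\kappa,m}$ is strictly positive on $[0,1]$, since $(\kappa-m)/(1-m)<\kappa$ and $(m-\kappa)/m<1-\kappa$. For $0<\mu<1$ let

$$\varphi(\kappa,m,y)=\tau(\kappa)\log a_{\kappa,m}(y)-\mathrm{kl}(\kappa,m),\qquad \Phi_P(m)=E_P\,\varphi(\mu,m,Y).$$

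Note that $\varphi(\kappa,m,y)=\varphi(1-\kappa,1-m,1-y)$. One can read $N\Phi_P(m)$ as the evidence against the mean $m$ contained in $\tau(\mu)N$ observations, less the evidence contained in $N$ tosses. A Taylor expansion at $m=\mu$ gives

$$\Phi_P(m)=\frac{\mu(1-\mu)-\sigma^2/\tau(\mu)}{2\mu^2(1-\mu)^2}\,(m-\mu)^2+O\left(|m-\mu|^3\right). \tag{3}$$

We call $P$ *moderate* if $0<\mu<1$ and the following two conditions hold.

(a) There is $c_0>0$ such that $\Phi_P(m)\ge c_0(m-\mu)^2$ for all $m\in(0,1)$.

(b) Both $X=Y$ and $X=1-Y$ have the following property. If $EX\ge1/2$ then $EX^{-s}<\infty$ for some $s>0$. If $EX<1/2$ then $\tau(\mu)\Pr(X>0)>EX$.

Condition (b) only concerns the endpoints. It holds for every bounded density and every beta distribution. Our main result is the following.

**Proposition 3** *There is an absolute constant $g_*>0$ with the following properties.*

*(i) For $0<g\le g_*$ and $N\ge g^{-30}$, the rule $R(N,g)$ of Subsection 3.3 is a curtailed transformation with $T\in\{M(S),N\}$.*

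*(ii) For every moderate $P$ there is $g_0\in(0,g_*]$ such that, for all $g\le g_0$ and $N\ge g^{-30}$, this rule satisfies*

$$\Pr{}_P\bigl(T>M(S)\bigr)\le\exp\left(-g^{27}N\right).$$

Part (i) says that the rule is exact under all distributions, moderate or not. Part (ii) says that for fixed small $g$ it misses the lower bound with exponentially small probability. To avoid choosing $g$ according to $P$, take $g=1/\log N$ once $N$ is large enough for (i), and use the stack rule for smaller $N$.

**Corollary 2** *There is a single sequence of curtailed transformations such that, for every $P$ that is moderate or unimodal and all sufficiently large $N$ (depending on $P$),*

$$\Pr{}_P\bigl(T\ne M(S)\bigr)\le\exp\left(-N/(\log N)^{27}\right).$$

*Under each such $P$, its expected sample size exceeds the infimum over all curtailed transformations by an amount that vanishes faster than any power of $N$.*

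The unimodal case follows from Proposition 4 below when $0<\mu<1$. It is trivial when $\mu\in\{0,1\}$, as then $M(S)=N$. The last statement follows from Proposition 1 and $T\le N$.

### 3.1 Unimodal Distributions

We call $P$ *unimodal* if, for some $y_0\in[0,1]$, its distribution function is convex on $(-\infty,y_0)$ and concave on $[y_0,\infty)$. An atom at the mode is allowed. Write $P\preceq P'$ if $P'$ is a mean preserving spread of $P$, that is, if $E_Pf\le E_{P'}f$ for all continuous convex $f$.

The arcsine distribution is Beta$(1/2,1/2)$. For $0<\mu\le1/2$ let $A_\mu$ put weight $1-2\mu$ on $\delta_0$ and weight $2\mu$ on the arcsine distribution. For $\mu>1/2$ let $A_\mu$ be the mirror image of $A_{1-\mu}$.

**Proposition 4** *Let $0<\mu<1$.*

*(i) If $P\preceq A_\mu$ and $P\ne A_\mu$ then $P$ is moderate.*

*(ii) Every unimodal $P$ is moderate, and so is Beta$(b,b)$ for $b>1/2$.*

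**Proof.** By symmetry let $\mu\le1/2$ and write $\tau=1-\mu$. Write $a(y)=a_{\mu,m}(y)=1+\lambda(y-m)$, where

$$\lambda=\lambda(m)=\frac1\tau\left(\frac\mu m-\frac{1-\mu}{1-m}\right).$$

We first show that $\Phi_{A_\mu}\ge0$. Let $J$ be the expectation of $1/a(Y)$ under $A_\mu$. We have $\frac{d}{dm}\mathrm{kl}(\mu,m)=-\tau\lambda$ and $\lambda E[(Y-m)/a(Y)]=1-J$. Differentiating therefore gives

$$\lambda\,\Phi_{A_\mu}'(m)=\tau(1-J)(\lambda'+\lambda^2). \tag{4}$$

Since $\mu$ and $1-\mu$ are at most $\tau$,

$$\lambda^2\le\frac1{\tau^2}\left(\frac{\mu^2}{m^2}+\frac{(1-\mu)^2}{(1-m)^2}\right)\le\frac1\tau\left(\frac\mu{m^2}+\frac{1-\mu}{(1-m)^2}\right)=-\lambda'.$$

Let $D=1-2\mu+\mu m$. Then $a(0)=D/(\tau(1-m))$ and $a(1)=\mu(1-m)/(\tau m)$. The expectation of $1/a$ under the arcsine distribution is $(a(0)a(1))^{-1/2}$. With $s=\sqrt{\mu m/D}$ we obtain

$$J=\frac{1-2\mu}{a(0)}+\frac{2\mu}{\sqrt{a(0)a(1)}}=\tau\left(1-\frac{\tau s^2}\mu+2s\right)=1-\frac{(\mu-\tau s)^2}{\mu}\le1.$$

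So the right side of (4) is at most zero. As $\lambda$ has the sign of $\mu-m$, the function $\Phi_{A_\mu}$ is minimal at $m=\mu$, where it vanishes.

Now let $P$ be as in (i), so that $\sigma^2(P)<\sigma^2(A_\mu)$. Let $\beta=\lambda^2/(2(1+|\lambda|)^2)$. Since $a\le1+|\lambda|$, the function $\log a(y)+\beta y^2$ is concave on $[0,1]$. Hence

$$\Phi_P(m)\ge\Phi_{A_\mu}(m)+\tau\beta\left(\sigma^2(A_\mu)-\sigma^2(P)\right).$$

From $|\lambda|\ge4|m-\mu|$ we get $\beta\ge\frac8{25}(m-\mu)^2$, which proves (a).

The functions $x^{-1/4}$ and $1_{\{x=0\}}$ are monotone limits of continuous convex functions on $[0,1]$. Comparison with $A_\mu$ therefore gives $EX^{-1/4}<\infty$ if $EX\ge1/2$, and $\Pr(X>0)\ge2EX$ if $EX<1/2$. In the latter case $\tau>1/2$, so (b) holds. This proves (i).

For (ii) we use the cut criterion of Karlin and Novikoff (1963). If $P$ and $P'$ have the same mean, and the distribution function of $P$ minus that of $P'$ is first at most zero and then at least zero, then $P\preceq P'$. For $b>1/2$ the density of Beta$(b,b)$ exceeds the arcsine density precisely on a central interval. So the criterion applies, and Beta$(b,b)$ is moderate by (i).

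Let $P$ be unimodal with distribution function $F$. Let $U_\mu$ put weight $1-2\mu$ on $\delta_0$ and weight $2\mu$ on the uniform distribution. The case $b=1$ gives $U_\mu\preceq A_\mu$ with strictly smaller variance, so it suffices to show $P\preceq U_\mu$.

Let $H(y)=F(y)-(1-2\mu+2\mu y)$ and suppose that $H(y_1)>0$. We need to show that $H\ge0$ on $[y_1,1]$. If $y_1\ge y_0$, this follows from concavity and $H(1)=0$. If $y_1<y_0$, then $H(0)\le0$ and convexity makes $H$ increasing on $[y_1,y_0)$. So $H(y_0)>0$ and the first case applies. ■

### 3.2 Limits to Curtailment

Condition (a) cannot be weakened by much, and the probability in Proposition 3 cannot vanish faster than exponentially.

**Proposition 5** *Let $0<\mu<1$.*

*(i) If $\Phi_P(m)<0$ for some $m$, then there is $c>0$ such that every curtailed transformation satisfies $E_PT\ge(\tau(\mu)+c)N$ and $\Pr_P(T>M(S))\ge c-N^{-1/2}$.*

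*(ii) For $N\ge2$, every curtailed transformation satisfies $\Pr_P(T>M(S))\ge(\sigma^2/4)^N$.*

By (3), part (i) applies whenever $\sigma^2>\tau(\mu)\mu(1-\mu)$. This includes Beta$(b,b)$ for $b<1/2$. So within this family the lower bound is asymptotically attainable if $b>1/2$ and unattainable if $b<1/2$.

**Proof.** (i) Write $\tau=\tau(\mu)$ and $a=a_{\mu,m}$, and let $\lambda$ be the slope of $a$. Let $Q$ have density proportional to $1/a$ with respect to $P$, and let $m'$ be its mean. Then $a(m')=E_Qa=1/E_P[1/a]$. The Kullback–Leibler divergence is therefore

$$\mathrm{KL}(P,Q)=E_P\log a(Y)-\log a(m').$$

The derivative of $v\mapsto\mathrm{kl}(\mu,v)+\tau\log a(v)$ has the sign of $(v-\mu)a(v)+\tau\lambda v(1-v)$. This polynomial has degree at most two. It is negative at 0, positive at 1 and zero at $m$. So the function is minimal at $v=m$, where it equals $\mathrm{kl}(\mu,m)$. It follows that

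$$\tau\,\mathrm{KL}(P,Q)-\mathrm{kl}(\mu,m')\le\Phi_P(m)<0.$$

By Wald's (1947) identity, the divergence between the laws of the stopped data under $P$ and $Q$ is $E_PT\cdot\mathrm{KL}(P,Q)$. It is at least the divergence between the two laws of $S$, which is $N\,\mathrm{kl}(\mu,m')$. This proves the first claim with $c=\mathrm{kl}(\mu,m')/\mathrm{KL}(P,Q)-\tau$. The second follows from $T\le N$ and $EM(S)\le\tau N+\sqrt N$.

(ii) For $|s|\le1$ let $P_s$ have density $1+s(y-\mu)$ with respect to $P$. Its mean is $\mu+s\sigma^2$. By (1), $\Pr_{P_s}(S=1)$ is a polynomial in $s$ of degree at most $N$ in which $s^N$ has coefficient $\pm N\sigma^{2N}$. The polynomial $\Pr_{P_s}(S=1,T\le N-1)$ has degree at most $N-1$.

Chebyshev's theorem states that a monic polynomial of degree $N$ reaches absolute value at least $2^{1-N}$ on $[-1,1]$. Hence $\Pr_{P_s}(S=1,T=N)\ge(\sigma^2/2)^N$ for some $s$. The claim follows since $P_s\le2P$ and $M(1)=N-1$. ■

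### 3.3 Construction

We turn to the proof of Proposition 3. The rule first guesses the count $k$ from somewhat fewer than $M(k)$ observations. It then continues to observation $M(k)$ and checks whether the data can account for the guess. If anything fails, it observes the full sample and corrects the distribution of the count.

We begin with the correction. For $y\in[0,1]^N$ let $\pi_k(y)$ be the coefficient of $z^k$ in $\prod_{i}(1-y_i+y_iz)$. This is the probability that the usual transformation of $y$ gives $k$ ones. Write $\Pr_y$ for probabilities when the observations are the entries of $y$ in uniformly random order.

**Lemma 1** *Consider a procedure that makes at most $N$ observations and then either announces a count or gives up. Let $r_k(y)=\Pr_y(k\text{ is announced})$, and suppose that $r_k(y)\le\pi_k(y)$ for all $k$ and $y$. Whenever the procedure gives up, observe all of $y=(Y_1,..,Y_N)$ and announce $k$ with probability*

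$$\frac{\pi_k(y)-r_k(y)}{1-\sum_jr_j(y)}.$$

*The result is a curtailed transformation.*

**Proof.** The functions $\pi_k$ and $r_k$ are symmetric, and the denominator is the probability of giving up under $\Pr_y$. So the completed procedure announces $k$ with probability $\pi_k(y)$ under $\Pr_y$. An independent sample is exchangeable, and $E_P\pi_k(Y_1,..,Y_N)$ is the right side of (1). ■

Given $g$ and $N\ge g^{-30}$, set

$$\delta=g^2,\qquad\gamma=g^6,\qquad\varepsilon=\exp(-g^5N/4),\qquad L=\lceil gN\rceil.$$

For $x\in\mathbb R^N$ and $k\in\{0,..,N\}$ define the real numbers

$$V(x)=\sum_{i=1}^Nx_i(1-x_i),\qquad\psi_k(x)=\frac1{2\pi}\int_{-\delta}^{\delta}e^{-\mathrm ik\theta}\prod_{i=1}^N\left(1-x_i+x_ie^{\mathrm i\theta}\right)d\theta.$$

Thus $\psi_k$ is the Fourier formula for $\pi_k$ with the high frequencies removed. It will be applied to "success probabilities" that may lie outside $[0,1]$. Write $\psi_k^+$ and $\psi_k^-$ for its positive and negative parts.

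The rule $R(N,g)$ is the following procedure, completed as in Lemma 1.

1. *Pilot.* Observe $Y_1,..,Y_L$. Let $\hat\mu$ be their average and let $p=\tau(\hat\mu)-3g$.

2. *Guess.* Draw $B$ from the binomial distribution with parameters $N-L$ and $p$, and make $B$ further observations. Let
$$x_i=\begin{cases}Y_i&\text{if }i\le L,\\ \hat\mu+(Y_i-\hat\mu)/p&\text{if }L<i\le L+B,\\ \hat\mu&\text{if }L+B<i\le N.\end{cases}$$
Give up if $V(x)<3gN$. Otherwise draw a guess $k$ with probability proportional to $\psi_k^+(x)$.

3. *Check.* Give up if $k\in\{0,N\}$ or $M(k)<L+B$. Otherwise continue to observation $M(k)$ and let $\kappa=k/N$. Give up unless
$$\prod_{i=1}^{M(k)}a_{\kappa,m}(Y_i)\ge(N+1)^2e^{N\mathrm{kl}(\kappa,m)}\quad\text{for all }m\in(0,1)\text{ with }\left|\log\frac{\kappa(1-m)}{(1-\kappa)m}\right|\ge\gamma. \tag{5}$$

4. *Announce* $k$ with probability $1-e^{-\gamma N}$, and give up otherwise.

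By construction $T\in\{M(S),N\}$.

### 3.4 Exactness

In this subsection $g$ is smaller than an absolute constant, which we decrease finitely many times. In particular $p\ge1/3$, so that $x\in[-2,3]^N$. Moreover $N$ is large and $g^5N\ge N^{5/6}$. The first lemma shows that the numbers $\psi_k(x)$ almost form a probability distribution, so the guess is well defined.

**Lemma 2** *Let $x\in[-2,3]^N$.*

*(i) $|\psi_k(x)|\le\exp(3g^4N)$.*

*(ii) If $V(x)\ge gN$ and $x\in[0,1]^N$ then $|\psi_k(x)-\pi_k(x)|\le\varepsilon$.*

*(iii) If $V(x)\ge gN$ then $\psi_k(x)\ge-\varepsilon$ for all $k$, and $\sum_{k=0}^N\psi_k(x)\ge1-\varepsilon$.*

**Proof.** Write $V=V(x)$. We have $|1-x_i+x_ie^{\mathrm i\theta}|^2=1-2x_i(1-x_i)(1-\cos\theta)$. So the product in $\psi_k$ has modulus at most $\exp(-V(1-\cos\theta))$. Part (i) follows from $V\ge-6N$. Part (ii) follows because $\pi_k$ is the same integral over $[-\pi,\pi]$ and $1-\cos\delta\ge\delta^2/3$.

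For (iii) consider the square $|\mathrm{Re}\,u|,|\mathrm{Im}\,u|\le\delta$. On it the function

$$\Lambda(u)=\sum_i\log(1-x_i+x_ie^u)$$

is analytic, and $|\Lambda'''|$ is at most an absolute constant times $N$. Since $\Lambda''(0)=V\ge gN$ and $\delta=g^2$, we have $|\Lambda''-V|\le V/4$ on the square. Let $G(u)=\Lambda(u)-ku$. For real $v,\theta\in[-\delta,\delta]$, Taylor's formula gives

$$G(v+\mathrm i\theta)=G(v)+\mathrm i\theta G'(v)-\tfrac12V\theta^2(1+\xi)\quad\text{with }|\xi|\le\tfrac14. \tag{6}$$

Let $\eta=\exp(-3V\delta^2/8)$, so that $4\eta\le\varepsilon$. Let $v_0$ minimize the convex function $G$ on $[-\delta,\delta]$. In

$$\psi_k(x)=\frac1{2\pi\mathrm i}\int_{-\mathrm i\delta}^{\mathrm i\delta}e^{G(u)}du$$

move the path to the vertical segment through $v_0$, joined to $\pm\mathrm i\delta$ by horizontal segments. Since $G\le0$ between 0 and $v_0$, (6) gives $|e^G|\le\eta$ on the horizontal segments.

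Suppose first that $v_0=\pm\delta$. Then $G''\ge3V/4$ gives $G(v_0)\le-3V\delta^2/8$, so $|e^G|\le\eta$ on the vertical segment too.

Otherwise $G'(v_0)=0$. By (6), the real part of the contribution of the vertical segment is then at least $e^{G(v_0)}/(2\pi)$ times

$$\int_{-\delta}^\delta e^{-V\theta^2/2}d\theta-\int_{-\infty}^\infty\left(e^{-3V\theta^2/8}-e^{-V\theta^2/2}\right)d\theta\ge(0.68-0.16)\sqrt{2\pi/V}>0,$$

where we used $V\delta^2\ge1$. In both cases $\psi_k(x)\ge-\eta$.

It remains to bound the sum, which equals

$$\sum_{k=0}^N\psi_k(x)=\frac1{2\pi\mathrm i}\int_{-\mathrm i\delta}^{\mathrm i\delta}e^{\Lambda(u)}\,\frac{e^u-e^{-Nu}}{e^u-1}\,du.$$

Both $\Lambda'(0)=\sum x_i$ and $N-\Lambda'(0)$ are at least $V$. Hence $v_0=-\delta$ for $k=0$ and $v_0=\delta$ for $k=N$. By the above, $|e^{\Lambda(u)}|\le\eta$ on the left half of the boundary of the square, and $|e^{\Lambda(u)-Nu}|\le\eta$ on the right half.

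Move the path to the right half and split the numerator. Then move the term containing $e^u$ to the left half, which picks up the residue 1 at $u=0$. Each half has length $4\delta$, and on it $|e^u-1|\ge\delta/2$ and $|e^u|\le2$. So the sum differs from 1 by at most $4\eta$. ■

The next lemma shows that no count is guessed much too often.

**Lemma 3** *For all $y\in[0,1]^N$ and all $k$, $\Pr_y(k\text{ is guessed})\le\pi_k(y)+4\varepsilon$.*

**Proof.** Condition on the pilot. Each remaining entry of $y$ is among the next $B$ observations independently with probability $p$. So, up to their order, the coordinates of $x$ are independent with means $y_1,..,y_N$. The function $\psi_k$ is symmetric and affine in each coordinate, and $V$ is symmetric and concave. Hence $E\psi_k(x)=\psi_k(y)$ and $EV(x)\le V(y)$.

The summands of $V(x)$ lie in $[-6,1/4]$. By Hoeffding's (1963) inequality, a deviation of $V(x)$ from its mean by at least $gN$ in a given direction has probability at most $\exp(-g^2N/20)$.

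If $EV(x)<2gN$, a guess is therefore made with probability at most $\exp(-g^2N/20)\le\varepsilon$. If $EV(x)\ge2gN$, then $V(y)\ge gN$ and Lemma 2 gives

$$E\psi_k^+(x)=\psi_k(y)+E\psi_k^-(x)\le(\pi_k(y)+\varepsilon)+\varepsilon+\exp\left(3g^4N-g^2N/20\right)\le\pi_k(y)+3\varepsilon.$$

When a guess is made, $\sum_j\psi_j^+(x)\ge1-\varepsilon$. So given $x$, the guess is $k$ with probability at most $\psi_k^+(x)+\varepsilon$. ■

The additive error in Lemma 3 is harmful only when $\pi_k(y)$ is very small. This is the case that the check covers.

**Lemma 4** *Let $y\in[0,1]^N$ and $0<k<N$. If $\pi_k(y)<e^{-\gamma N}/(N+1)$, then (5) holds with probability at most $\pi_k(y)$ under $\Pr_y$.*

**Proof.** Write $M=M(k)$, $\tau=M/N$ and $\pi_j=\pi_j(y)$. Given $z>0$ with $|\log z|\ge\gamma$, define $m$ by $z=\kappa(1-m)/((1-\kappa)m)$ and let $a=a_{\kappa,m}$. Since

$$1-\tau+\tau a(y_i)=(1-y_i)\frac{1-\kappa}{1-m}+y_i\frac\kappa m,$$

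we have

$$\prod_{i=1}^N\bigl(1-\tau+\tau a(y_i)\bigr)=e^{N\mathrm{kl}(\kappa,m)}\sum_j\pi_jz^{j-k}.$$

Expand the left side and keep only the terms with exactly $M$ factors $\tau a(y_i)$. Their sum is

$$\binom NM\tau^M(1-\tau)^{N-M}\,E_y\prod_{i=1}^Ma(Y_i)\ge\frac1{N+1}E_y\prod_{i=1}^Ma(Y_i),$$

because $M$ is the mode of the binomial distribution with parameters $N$ and $\tau$. Markov's inequality now gives

$$\Pr{}_y\bigl((5)\text{ holds}\bigr)\le\frac1{N+1}\sum_j\pi_jz^{j-k}\quad\text{whenever }|\log z|\ge\gamma. \tag{7}$$

As the law of a sum of independent binary variables, the sequence $(\pi_j)$ is log-concave and its support is an interval. If $\pi_k=0$, the right side of (7) tends to zero as $z\to0$ or as $z\to\infty$.

If $\pi_k>0$, log-concavity provides $z>0$ such that $\pi_jz^{j-k}\le\pi_k$ for all $j$. We must have $|\log z|\ge\gamma$, since otherwise $1=\sum_j\pi_j\le(N+1)e^{\gamma N}\pi_k<1$. The claim follows from (7). ■

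**Proof of Proposition 3(i).** We verify the hypothesis of Lemma 1. For $k\in\{0,N\}$ we have $r_k=0$, so let $0<k<N$. If $\pi_k(y)<e^{-\gamma N}/(N+1)$, use Lemma 4. Otherwise

$$4\varepsilon\le e^{-2\gamma N}/(N+1)\le e^{-\gamma N}\pi_k(y),$$

and Lemma 3 gives $r_k(y)\le(1-e^{-\gamma N})(\pi_k(y)+4\varepsilon)\le\pi_k(y)$. ■

### 3.5 Sample Size

**Proof of Proposition 3(ii).** Fix a moderate $P$. Write $\tau=\tau(\mu)$ and $\zeta=g^{13}$. Constants $c,C>0$ depend only on $P$, and $g$ is small depending on $P$.

Say that an event holds *typically* if it fails with probability at most $CN^2\exp(-c\zeta^2N)$. Since $\zeta^2N=g^{26}N\ge N^{2/15}$, this bound is below $\exp(-g^{27}N)$ for small $g$. So it suffices to show that the procedure typically does not give up. This is clear for step 4.

*A guess is made.* By Hoeffding's inequality, typically $|\hat\mu-\mu|\le g$, and then $\tau-4g\le p\le\tau-2g$. Condition on such a pilot. Up to their order, the $x_i$ with $i>L$ are distributed as independent variables with mean $\mu$ and variance

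$$\frac{\sigma^2+(\mu-\hat\mu)^2}{p}-(\mu-\hat\mu)^2\le\frac{\sigma^2}\tau+Cg.$$

By (a) and (3), $\mu(1-\mu)>\sigma^2/\tau$. Hence $EV(x)\ge cN\ge4gN$, and typically $V(x)\ge3gN$. Also $E(L+B)\le(\tau-g)N+1$, so typically $L+B\le(\tau-g/2)N$.

*The guess is close to $\mu N$.* Averaging Lemma 3 over the sample shows that $k$ is guessed with probability at most $4\varepsilon$ plus the right side of (1). So typically $|\kappa-\mu|\le\zeta$. In that case $0<k<N$ and $M(k)\ge(\tau-\zeta)N\ge L+B$.

*The check is passed.* Fix any $k$ with $|\kappa-\mu|\le\zeta$. Let $\bar\varphi(m)$ be the average of $\varphi(\kappa,m,Y_i)$ over $i\le M(k)$. The inequality in (5) reads

$$\bar\varphi(m)\ge2\log(N+1)/N,$$

and the right side is below $\zeta$. We show that, except with probability $CN\exp(-c\zeta^2N)$, we have $\bar\varphi(m)\ge\zeta$ for all $m$ required in (5). A union bound over $k$ then completes the proof.

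We begin with $m$ near 0. Let $h(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)$. For $m<\kappa$,

$$a_{\kappa,m}(y)\ge y\,a_{\kappa,m}(1)\ge\frac{y(\kappa-m)}{\tau(\kappa)m}. \tag{8}$$

Suppose that $\mu\ge1/2$. Then $\kappa$ and $\tau(\kappa)$ are both within $\zeta$ of $\mu$, and $(\tau(\kappa)-\kappa)\log(1/m)\ge0$. So for small $m$, (8) gives

$$\varphi(\kappa,m,y)\ge\tau(\kappa)\log y+h(\mu)-C(m+\zeta).$$

As $m\to0$, the function $m\,a_{\mu,m}(y)$ remains bounded and tends to $y$. Fatou's lemma and (a) therefore give

$$\mu E\log Y+h(\mu)\ge\limsup_{m\to0}\Phi_P(m)>0.$$

By (b) and Chernoff's bound, the average of $\log Y_i$ falls below $E\log Y$ by any given constant only with exponentially small probability. So there is $m_0>0$, depending only on $P$, such that $\bar\varphi\ge c$ on $(0,m_0]$ except with probability $e^{-cN}$.

Suppose instead that $\mu<1/2$. By (b) we can choose $b>0$ such that $q=\Pr(Y>b)-b$ satisfies $\tau q>\mu+b$. Except with probability $e^{-cN}$, at least the fraction $q$ of the $M(k)$ observations exceeds $b$. For small $m$ these observations have $a_{\kappa,m}(Y_i)\ge c/m$ by (8). All observations have $a_{\kappa,m}(Y_i)\ge1-\kappa/\tau(\kappa)\ge c$. Hence

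$$\bar\varphi(m)\ge(\tau(\kappa)q-\kappa)\log(1/m)-C\ge\tfrac b2\log(1/m)-C,$$

and again $\bar\varphi\ge c$ on some interval $(0,m_0]$.

By symmetry the same conclusion holds on $[1-m_0,1)$, after decreasing $m_0$ if necessary. We may also assume that $m_0<\min\{\mu,1-\mu\}/2$.

It remains to consider $m\in[m_0,1-m_0]$. For $\kappa$ and $m$ in this interval, $\varphi$ is bounded and is Lipschitz in $(\kappa,m)$ uniformly in $y$. Apply Hoeffding's inequality at each point of a grid of mesh $\zeta$, which has at most $N$ points. Except with probability $CN\exp(-c\zeta^2N)$, this gives $|\bar\varphi(m)-\Phi_P(m)|\le C\zeta$ on the whole interval.

Every $m$ in this interval that is required in (5) satisfies $|m-\kappa|\ge m_0(1-m_0)\gamma$, and hence $|m-\mu|\ge c\gamma$. By (a),

$$\bar\varphi(m)\ge c\gamma^2-C\zeta=cg^{12}-Cg^{13}\ge\zeta.\qquad■$$

## 4 Conclusion

The binomial transformation treats all data as if they came from the least favorable, binary valued case. Its guarantees can be kept in full without paying for that case in observations. The stack rule gives an explicit saving at every sample size. Under a unimodal distribution and in large samples, one can with overwhelming probability stop at $\max\{S,N-S\}$, and no exact rule ever stops earlier.

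We have not settled the borderline distributions for which $\Phi_P\ge0$ but $P$ is not moderate. The arcsine distribution is one of them. We also do not have a rule that combines the simplicity of the stack rule with the sample size of Proposition 3.
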